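# On Transfer of Adversarial Robustness: No Extra Data, but Extra Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained representations are routinely frozen and reused, and Nern et al. bounded the robustness of a linear probe by that of the representation beneath it. This leaves open whether a representation that is robust on unseen tasks can be learned, and at what cost. We study this question in the distribution-free model of learning to learn, for arbitrary perturbation sets. We prove (i) that robustness costs no extra data. Concatenating representations that were adversarially pretrained on random halves of the source tasks gives a frozen representation whose downstream adversarial loss obeys the classical bound for clean transfer. We prove (ii) that robustness can cost a factor of order $d$ in width. For a suitable norm on $\mathbb R^d$, even when a linear map into $\mathbb R^4$ makes every task robustly separable, no number of source tasks suffices to learn a representation of width at most $(d-4)/3$, linear or not, on which linear probing reliably beats a constant guess. Finally, we show (iii) that a bound on the weights of the head removes the need for extra width.

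## 1 Introduction

A model pretrained on many source tasks is often adapted to a new task by fitting a linear head to a few examples. For clean accuracy, this practice is well understood [2, 3, 4]: the source tasks pay for learning the representation, and the new task pays only for the head.

Much less is known under adversarial attacks. Nern, Raj, Georgi and Sharma [1] bounded the gap between the adversarial and clean loss of a linear head in terms of its norm and the sensitivity of the representation on downstream inputs. Their bound takes the representation as given. Their experiments show that the sensitivity can be small on the pretraining data and large on a new task.

Suppose, then, that some representation in the model class would be robust on the tasks to come. Can pretraining find an equally good one, how much data does it need, and how wide must the result be? Our contributions are the following.

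- In Theorem 1, we bound the downstream adversarial loss of a frozen representation by the complexity terms of *clean* transfer. No smoothness of the representation or structure of the attack is assumed. The result covers linear probes, nonlinear heads and the classification error. The learned representation is wider than those in the model class.
- In Theorem 2, we show that the extra width is unavoidable, already for linear representations and norm-bounded attacks. Width 4 suffices for clean transfer, and a robust representation of width 4 exists. Yet learning a robust one requires width $\Theta(d)$, however many tasks are available.
- In Theorem 3, we show that if the heads have bounded norm, then the original width suffices, with polynomially many tasks.

## 2 Related Work

**Transfer Learning:** We use Baxter's model [2], in which source and downstream tasks are drawn from one distribution. Maurer, Pontil and Romera-Paredes [3] proved clean bounds for Lipschitz heads. Aliakbarpour et al. [4] gave distribution-free clean bounds for classification, in particular for linear representations, with no increase in width. Theorem 2 shows that their result has no robust analogue.

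**Robustness:** Uniform convergence of the adversarial loss can cost a factor that grows with the input dimension [5]. It can also fail altogether, so that a robust learner must leave its model class [6]. For a single binary task, Montasser [7] showed that bagging adversarially trained models needs a number of examples linear in the VC dimension, and Hanneke and Shaeiri [8] obtained the optimal rates. We take the use of bagging from [7] and claim no novelty for the single-task argument in Lemmas 1 and 2. Bubeck and Sellke [9] showed that fitting noisy labels smoothly takes $d$ times more parameters than merely fitting them. The factor $d$ in Theorem 2 has a different cause: there is no noise, and a small robust model exists.

**Transfer Learning & Robustness:** Besides [1], the closest work is that of Watkins et al. [10]. They treat fixed source tasks, assume a robust form of task diversity and Lipschitz models, and pay for the dimension of the perturbation set. We assume random tasks and need none of these. Mousavi-Hosseini et al. [11] and Kumano [12] prove positive results for multi-index models and Gaussian mixtures, respectively. Combining [7, 8] with the reduction to multitask learning in [4] gives a robust learner that retrains on all source data for each new task. It does not give a frozen representation.

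## 3 Robust Transfer Bound

An *adversary* assigns to each input $x\in\mathcal X$ a nonempty set $U(x)\subseteq\mathcal X$. A *task* $P$ is a distribution on $\mathcal X\times\mathcal Y$, and an *environment* $Q$ is a distribution on tasks. To avoid questions of measurability, we take both to have countable support. No bound depends on the supports, and $\mathcal X$ and $U$ are arbitrary.

Predictions lie in a compact convex set $\mathcal V\subset\mathbb R^c$. The loss $\ell(\cdot,y):\mathcal V\to[0,C_2]$ is continuous and convex. We write

$$
\mathcal L(f;P)=\mathbb E_P\,\ell(f(x),y),\qquad 
\mathcal L_{\rm adv}(f;P)=\mathbb E_P\sup_{z\in U(x)}\ell(f(z),y),
$$

and identify a sample with its empirical distribution.

Each representation $g$ in a class $\mathcal G$ comes with the set $\mathcal H_g\subseteq\mathcal V^{\mathcal X}$ of predictors obtained by adding a head. We close $\mathcal H_g$ under pointwise limits, which does not change the complexities in Definition 1. The benchmark is

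$$
\mathrm{OPT}=\inf_{g\in\mathcal G}\ \mathbb E_{P\sim Q}\ \min_{h\in\mathcal H_g}\mathcal L_{\rm adv}(h;P).
$$

Pretraining receives samples $S_1,\dots,S_T$ of size $n$ from $T$ independent tasks drawn from $Q$. The downstream learner receives the frozen representation and $m$ examples $(x_i,y_i)$ from a new task $P\sim Q$.

**Definition 1.** Fix $\kappa\ge1$, and let $I$ be a uniformly random subset of $[M]=\{1,\dots,M\}$. For a class $\mathcal F$ of real functions, put

$$
\mathfrak R_M(\mathcal F)=\sup_{a_1,\dots,a_M}\mathbb E_I\sup_{f\in\mathcal F}\frac2M\Big(\sum_{i\notin I}f(a_i)-\kappa\sum_{i\in I}f(a_i)\Big).
$$

For a sample $S$ of size $n$, let $\varphi(g,S)=\min_{h\in\mathcal H_g}\mathcal L(h;S)$. The complexities of the heads and of the representations are

$$
\rho_M=\sup_g\mathfrak R_M\big(\{(z,y)\mapsto\ell(h(z),y):h\in\mathcal H_g\}\big),\qquad
\tau_M=\mathfrak R_M\big(\{\varphi(g,\cdot):g\in\mathcal G\}\big).
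$$

Neither quantity involves $U$. For $\kappa=1$, $\mathfrak R_M$ is twice the Rademacher complexity, and the usual bound for clean transfer is $\mathrm{OPT}+\tau_T+\rho_n+\rho_m$. The choice $\kappa=2$ is a standard way to obtain fast rates.

Our learner has two stages. We assume that minimizers over $\mathcal G$ exist and break all ties by a fixed rule. Approximate minimizers only add their optimization error to $\mathrm{OPT}$.

1. **Pretraining.** For $I\subseteq[T]$, let $g_I$ minimize $\sum_{t\in I}\min_{h\in\mathcal H_g}\mathcal L_{\rm adv}(h;S_t)$ over $g\in\mathcal G$. Draw $N$ independent uniform subsets $I$. Concatenate the resulting *members* $g_I$ and freeze them.
2. **Probing.** A *probe* $q$ assigns to each member $g$ a distribution on $\mathcal H_g$. Averaging over a uniformly chosen member and its random head gives $f_q(z)=\mathbb E\,h(z)$ and $\ell_q(z,y)=\mathbb E\,\ell(h(z),y)$. For $I\subseteq[m]$, let $q_I$ minimize $\sum_{i\in I}\sup_{z\in U(x_i)}\ell_q(z,y_i)$. Output $\hat f=f_{\bar q}$, where $\bar q$ is the average of all $q_I$.

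Let $d^*$ be the supremum over $(x,y)$ of the pseudo-dimension of the class $\{h\mapsto\ell(h(z),y):z\in U(x)\}$ on $\bigcup_g\mathcal H_g$. It is at most $\sup_x\log_2|U(x)|$. Thus $d^*=0$ without an adversary, and $d^*\le 8d$ for any attack on inputs of $d$ bytes.

**Theorem 1.** *There is an absolute constant $C$ such that, for every adversary, every environment and every $\kappa\ge1$,*

$$
\mathbb E\,\mathcal L_{\rm adv}(\hat f;P)\ \le\ \kappa^3\,\mathrm{OPT}+\kappa^2\tau_{T+1}+\kappa\rho_n+\rho_{m+1}+C\kappa\, C_2\sqrt{d^*/N}.
$$

The proof is given in Appendix A.1.

**Proof sketch:** The quality of a representation on a task is a minimum over heads of a maximum over attacks. Since heads may be randomized, the two can be exchanged, so that a bad ensemble is defeated by one randomized attack that serves for all members and heads. Among $T+1$ tasks, we attack each one in this way against the ensemble trained on the others. This produces a single perturbed dataset, which does not depend on the subset used by any particular member. Clean uniform convergence applies to that dataset.

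**Intuition:** Each member may be vulnerable on every new task. The theorem says that, on average, the members cannot be vulnerable to the *same* attack unless they also overfit in the ordinary sense. The strength of the adversary determines how many members are needed, and it does not affect the number of tasks or examples.

### 3.1 Valid Heads and Loss Functions

We first consider the linear probes of [1]. Let each $g$ map into the Euclidean unit ball of $\mathbb R^k$, let $\mathcal H_g=\{Wg:\|W\|_F\le B\}$, and let $\ell$ be $C_1$-Lipschitz in $\|\cdot\|_2$. Softmax cross-entropy qualifies, with $C_1=\sqrt2$. With independent uniform signs $\sigma_{ij}$, set

$$
\mathfrak r=\sup_{M}\ \sup_{z_1,\dots,z_M}\frac1{\sqrt M}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^M\sum_{j=1}^k\sigma_{ij}\,g_j(z_i).
$$

**Corollary 1.** *In this setting, $\hat f$ is a linear head on the frozen representation, and*

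$$
\mathbb E\,\mathcal L_{\rm adv}(\hat f;P)\le\mathrm{OPT}+3C_1B\Big(\frac{\mathfrak r}{\sqrt T}+\sqrt{\frac cn}+\sqrt{\frac cm}\Big)+CC_2\sqrt{\frac{d^*}N}.
$$

Next, consider binary classification with no bound on features or weights. Take $\mathcal Y=\{\pm1\}$, $\mathcal V=[-1,1]$ and $\ell(v,y)=(1-yv)/2$. Let $\mathcal H_g$ consist of the $\pm1$-valued affine threshold functions of $g(x)\in\mathbb R^k$. For such predictors, $\mathcal L_{\rm adv}$ is the robust error. The output $\hat f$ is a vote of linear probes, and $\operatorname{sign}\hat f$ has robust error at most $2\mathcal L_{\rm adv}(\hat f;P)$. Let $\Gamma$ be the largest number of values of $(\varphi(g,S_t))_{t\le T+1}$, for fixed samples, as $g$ varies.

**Corollary 2.** *For classification,*

$$
\mathbb E\,\mathcal L_{\rm adv}(\hat f;P)\le \mathrm{OPT}+O\Big(\sqrt{\tfrac{\log\Gamma}T}+\sqrt{\tfrac kn}+\sqrt{\tfrac km}+\sqrt{\tfrac{d^*}N}\Big).
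$$

*If $\mathrm{OPT}=0$, then*

$$
\mathbb E\,\mathcal L_{\rm adv}(\hat f;P)=O\Big(\tfrac{\log\Gamma}T+\tfrac{k\log (2n)}n+\tfrac{k\log (2m)}m+\sqrt{\tfrac{d^*}N}\Big).
$$

*For the class of linear maps $\mathbb R^d\to\mathbb R^k$, we have $\log\Gamma=O(k^2d\log(2nT))$, and $d^*\le d$ for every adversary.*

Both corollaries are proved in Appendix A.2.

## 4 Width Barrier for Robust Classification

For linear representations, Corollary 2 uses one member when there is no adversary, and of order $d$ members when there is one. We now show that every learner must pay this price. The learner may see the source tasks in full and output any function. The downstream head may be chosen with full knowledge of the new task. We write $\mathbb B$ for the Euclidean unit ball.

**Theorem 2.** *Let $d\ge7$, $s=\lfloor(d-4)/3\rfloor$ and $\gamma\in(0,1)$. There is a norm on $\mathbb R^d$, with closed unit ball $(1-\gamma)\mathbb B\subseteq\Delta\subseteq(1+\gamma)\mathbb B$, such that the adversary $U(x)=x+\Delta$ has the following property.*

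*Let $T\ge1$ and $\delta\in(0,1)$. Consider any randomized algorithm that maps $T$ tasks to a function $\hat g:\mathbb R^d\to\mathbb R^{s}$. Then there is an environment $Q$ such that*

1. *one linear map $\mathbb R^d\to\mathbb R^4$ admits, on every task of $Q$, a linear head with robust error $0$;*

*while, with probability at least $1-\delta$ over pretraining and the new task $P\sim Q$,*

2. *every affine threshold head on $\hat g$ has robust error at least $1/2$ on $P$;*
3. *if $\hat g$ is a concatenation of members of width $k$, every probe $q$ has $\mathcal L_{\rm adv}(f_q;P)\ge 1/(2k+4)$.*

**Corollary 3.** *On the environments of Theorem 2, the learner of Section 3, run with a fixed one-parameter class of linear maps into $\mathbb R^4$, achieves*

$$
\mathbb E\,\mathcal L_{\rm adv}(\hat f;P)=O\Big(\tfrac{\log(dnT)}T+\tfrac{\log (2n)}n+\tfrac{\log (2m)}m+\sqrt{\tfrac dN}\Big).
$$

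Hence $O(\log d)$ tasks, $O(1)$ examples per task and $O(d)$ members of width 4 achieve any fixed small loss. With $o(d)$ such members, no number of tasks does. For a single linear head, part 2 is also tight up to a constant factor, since the identity map has width $d$. Both results are proved in Appendix A.3.

**Proof sketch:** Inputs encode polynomials, and the good representation evaluates them at a hidden point. Each task is compatible with a random set of evaluation points, so many candidates survive pretraining. By the Borsuk–Ulam theorem, any $s$ features confuse some small cluster of polynomials of degree at most $s$ with its negative. The cluster depends on the features, and a random task is unlikely to contain it. We therefore nest many copies of the construction at rapidly decreasing scales. A random task contains a confused cluster at some scale, while the good representation handles all scales with one head.

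Hiding the target among many candidates follows [6]. The Borsuk–Ulam theorem was used for dimension lower bounds in [13, 14], in problems where no low-dimensional representation exists. The ruled surface in our construction was suggested by an example on line transversals in [15].

**Intuition:** Each surviving candidate is wrong on a tiny set of inputs of the new task. Clean evaluation would hardly notice such a set, but an adversary finds it. A wide representation can keep many candidates and let them outvote each other. A narrow one cannot, however it encodes them.

## 5 Beyond Concatenation?

The heads in part 1 of Theorem 2 have very small margins, or equivalently very large weights. With bounded weights, features can be averaged instead of concatenated.

**Theorem 3.** *In the setting of Corollary 1, let $\varepsilon>0$, $b=ck\log(1+2BC_1/\varepsilon)$ and $T_0=\lceil 8(C_1B\mathfrak r/\varepsilon)^2\rceil$. Suppose that*

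$$
T\ge T_0\big(1+C_2^2b/\varepsilon^2\big),\qquad n,m\ge C_2^2b/\varepsilon^2 .
$$

*For every adversary, there is a learner that outputs a frozen $\hat g\in\operatorname{conv}\mathcal G$, of width $k$, and then a linear head $\hat W$, such that in every environment*

$$
\mathbb E\,\mathcal L_{\rm adv}(\hat W\hat g;P)\le\mathrm{OPT}+6\varepsilon .
$$

The proof is given in Appendix A.4.

**Proof sketch:** Representations can be averaged if they were trained with the same heads. We try every assignment of heads from a net to the first $T_0$ tasks, and we select among the resulting averages on the remaining tasks. This enumeration follows an idea of [16].

**Intuition:** A bounded head can be guessed to the required precision with $O(b)$ bits. In Theorem 2, the required precision grows with the number of source tasks.

## 6 Discussion

**Significance:** In [1], downstream robustness is derived from a property of the representation that has to be measured on the new task. Theorem 1 derives it from pretraining alone. It also allows $\mathcal H_g$ to consist of nonlinear heads or of restricted finetunings of $g$, two cases left open in [1].

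**Comparison of the theorems:** Theorem 1 keeps the clean data requirement and increases the width. Theorem 3 keeps the width and uses more tasks, in a number that depends on the norm of the head. Theorem 2 shows that without such a norm bound, no number of tasks can replace width. This gives weight regularization a second role, beyond the one identified in [1]: it makes narrow robust representations learnable.

**Clarification:** Our results are statistical, and we make no claim about running time. The downstream heads are trained adversarially, whereas those in the experiments of [1] are trained on clean data. The complexities in Definition 1 are worst-case over $\mathcal X$, which includes perturbed inputs. Turning the vote in Corollary 2 into a deterministic classifier can double the error. The norm in Theorem 2 is specially constructed, and the theorem makes no claim about the $\ell_2$ or $\ell_\infty$ norm itself.

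## 7 Conclusion

Adversarial robustness transfers through a frozen representation with the same bounds on tasks and examples as clean accuracy, for every perturbation set. The price is width: even for linear representations, a learner may need $\Theta(d)$ features where four would do. Bounded heads remove this price. Whether they can do so at the rate of Corollary 1 remains open.

## References

[1] L. F. Nern, H. Raj, M. Georgi, Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. NeurIPS, 2023. arXiv:2208.03835.

[2] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[3] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[4] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[5] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.

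[6] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[7] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[8] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[9] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[10] A. Watkins, T. Nguyen-Tang, E. Ullah, R. Arora. Adversarially robust multi-task representation learning. NeurIPS, 2024.

[11] A. Mousavi-Hosseini, A. Javanmard, M. A. Erdogdu. Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449, 2024.

[12] S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.

[13] H. Hatami, K. Hosseini, X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. STOC, 2023.

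[14] B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. STOC, 2025.

[15] O. Cheong, X. Goaoc, A. F. Holmsen. No weak epsilon nets for lines and convex sets in space. Preprint, 2022.

[16] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[17] K. Fan. Minimax theorems. PNAS, 1953.

[18] C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. Proc. AMS, 1965.

[19] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[20] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[21] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler. *Oriented Matroids.* Cambridge University Press, 1999.

[22] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.

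## A Proofs and Auxiliary Results

We begin with four lemmas. In the first two, $\lambda(\theta,a)$ is a bounded loss of a model $\theta$ at a point $a$, and $\mathfrak R_M$ is the complexity of the class of all functions $\lambda(\theta,\cdot)$.

**Lemma 1.** *For any models $(\theta_I)_{I\subseteq[M]}$ and any points $a_1,\dots,a_M$,*

$$
\frac1M\sum_{i=1}^M\mathbb E_I\big[\lambda(\theta_I,a_i)\mid i\notin I\big]\le\frac{2\kappa}M\,\mathbb E_I\sum_{i\in I}\lambda(\theta_I,a_i)+\mathfrak R_M .
$$

*Suppose also that each $\theta_I$ minimizes $\sum_{i\in I}\Lambda_i$, where $\Lambda_i\ge\lambda(\cdot,a_i)$. Then the right side is at most $\frac\kappa M\sum_i\Lambda_i(\theta)+\mathfrak R_M$ for every $\theta$.*

*Proof.* The left side equals $\frac2M\mathbb E_I\sum_{i\notin I}\lambda(\theta_I,a_i)$, so the first claim follows from Definition 1. For the second, use $\sum_{i\in I}\lambda(\theta_I,a_i)\le\sum_{i\in I}\Lambda_i(\theta)$ and $\Pr(i\in I)=1/2$. ∎

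**Lemma 2.** *Let $\zeta_1,\dots,\zeta_M$ be i.i.d. discrete examples, each with a nonempty set $\mathcal A(\zeta_i)$ of points. Put $\Lambda(\theta,\zeta)=\sup_{a\in\mathcal A(\zeta)}\lambda(\theta,a)$, and let $\theta_I$ minimize $\sum_{i\in I}\Lambda(\cdot,\zeta_i)$. Then*

$$
\mathbb E\sup_{a\in\mathcal A(\zeta_M)}\mathbb E_{I\subseteq[M-1]}\,\lambda(\theta_I,a)\le\kappa\inf_\theta\mathbb E\,\Lambda(\theta,\zeta_1)+\mathfrak R_M .
$$

*Proof.* The variables $\sup_{a\in\mathcal A(\zeta_i)}\mathbb E_I[\lambda(\theta_I,a)\mid i\notin I]$ have the same law for all $i$. Given the data, choose $a_i\in\mathcal A(\zeta_i)$ attaining the $i$-th supremum up to $\varepsilon$. Apply Lemma 1 with $\Lambda_i=\Lambda(\cdot,\zeta_i)$, take expectations, and let $\varepsilon\to0$. ∎

For a finitely supported distribution $\pi$ on $\mathcal G$, define probes as in Section 3, with the member drawn from $\pi$. Put

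$$
V(\pi;P)=\min_q\ \mathbb E_P\sup_{z\in U(x)}\ell_q(z,y).
$$

A *randomized attack* $\alpha$ assigns to each $(x,y)$ a finitely supported distribution on $U(x)$. We write $P^\alpha$ for the resulting law of $(z,y)$.

**Lemma 3.** $V(\pi;P)=\sup_\alpha\ \mathbb E_{g\sim\pi}\min_{h\in\mathcal H_g}\mathcal L(h;P^\alpha)$.

*Proof.* Each $\mathcal H_g$ is compact by Tychonoff's theorem. Taking distributions on it to be Radon measures, the probes form a weak-* compact convex set. The payoff $\mathbb E_{P^\alpha}\ell_q$ is affine in $\alpha$, and it is affine and continuous in $q$. The minimax theorem [17] allows us to exchange $\min_q$ and $\sup_\alpha$ under exactly these conditions. For fixed $q$, the supremum is $\mathbb E_P\sup_z\ell_q(z,y)$. For fixed $\alpha$, the minimum is attained by giving each member its best head. ∎

Let $\Omega\subseteq\{\pm1\}^K$ be the set of sequences with at most $s$ sign changes. For a distribution $\mu$ on $\Omega$, let $\mu^-$ be the law of $-\omega$ when $\omega\sim\mu$. The next lemma uses the parametrization behind the Hobby–Rice theorem [18].

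**Lemma 4.** *Let $\Phi$ be a continuous map from the distributions on $\Omega$ to $\mathbb R^s$. There are a distribution $\mu$ and a set $E\subseteq[K]$ with $|E|\le s$ such that $\Phi(\mu)=\Phi(\mu^-)$ and all sequences in the support of $\mu$ agree outside $E$.*

*Proof.* For a unit vector $\xi\in\mathbb R^{s+1}$, cut $[0,K)$ into consecutive half-open intervals of lengths $K\xi_1^2,\dots,K\xi_{s+1}^2$. Let $F_\xi$ equal $\operatorname{sign}\xi_i$ on the $i$-th interval. Let $\mu_\xi$ be the law of $(F_\xi(a-1+t))_{a\in[K]}\in\Omega$ for $t$ uniform in $[0,1)$.

The total variation distance between $\mu_\xi$ and $\mu_{\xi'}$ is at most the length of $\{F_\xi\ne F_{\xi'}\}$, so $\xi\mapsto\mu_\xi$ is continuous. Also $\mu_{-\xi}=\mu_\xi^-$. By the Borsuk–Ulam theorem, $\Phi(\mu_\xi)=\Phi(\mu_{-\xi})$ for some $\xi$. Take $E$ to be the set of $a$ for which $[a-1,a)$ contains one of the $s$ cut points. ∎

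### A.1 Proof of Theorem 1

**Step 1: one fixed representation.** For any $g$ and any task $\tilde P$,

$$
\min_{h\in\mathcal H_g}\mathcal L(h;\tilde P)\le\kappa\,\mathbb E_{\tilde S\sim\tilde P^n}\,\varphi(g,\tilde S)+\rho_n. \tag{1}
$$

To see this, apply Lemma 1 to the $n$ points of $\tilde S$, with $\theta_I\in\mathcal H_g$ minimizing the clean loss on the points in $I$. On the left side each model is evaluated at an independent point, so the expectation is at least $\min_h\mathcal L(h;\tilde P)$. The right side is at most $\kappa\varphi(g,\tilde S)+\rho_n$.

**Step 2: pretraining.** Let $\pi$ be the law of $g_I$ for uniform $I\subseteq[T]$. Put $M=T+1$, and draw $M$ independent tasks $P_t$ with samples $S_t$. Define $g_I$ for all $I\subseteq[M]$, and let $\pi_t$ be the law of $g_I$ given $t\notin I$. Then $\pi_t$ depends only on the samples other than $S_t$, and $(\pi_t,P_t)$ has the law of $(\pi,P)$.

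Fix $\varepsilon>0$. Choose an attack $\alpha_t$, as a function of $(\pi_t,P_t)$, that attains the supremum in Lemma 3 up to $\varepsilon$. Apply it independently to each example of $S_t$, obtaining $\tilde S_t$. Given all tasks and the samples other than $S_t$, the sample $\tilde S_t$ is i.i.d. from $P_t^{\alpha_t}$. Applying (1) to each $g$ in the support of $\pi_t$ gives

$$
\mathbb E\,V(\pi;P)\le\varepsilon+\rho_n+\kappa\,\mathbb E\,\mathbb E_{g\sim\pi_t}\varphi(g,\tilde S_t)\qquad\text{for every }t. \tag{2}
$$

Now fix all $S_t$ and $\tilde S_t$, and put $\Lambda_t(g)=\min_{h\in\mathcal H_g}\mathcal L_{\rm adv}(h;S_t)$. Since $\tilde S_t$ is an admissible perturbation of $S_t$, we have $\varphi(g,\tilde S_t)\le\Lambda_t(g)$ for every $g$. Lemma 1, with $\lambda=\varphi$ and $a_t=\tilde S_t$, yields for every $g^*\in\mathcal G$

$$
\frac1M\sum_t\mathbb E_{g\sim\pi_t}\varphi(g,\tilde S_t)\le\frac\kappa M\sum_t\Lambda_t(g^*)+\tau_M .
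$$

Moreover, $\mathbb E\Lambda_t(g^*)\le\mathbb E_{P\sim Q}\min_{h\in\mathcal H_{g^*}}\mathcal L_{\rm adv}(h;P)$. Average (2) over $t$, take the infimum over $g^*$, and let $\varepsilon\to0$:

$$
\mathbb E\,V(\pi;P)\le\kappa^2\,\mathrm{OPT}+\kappa\tau_{T+1}+\rho_n. \tag{3}
$$

**Step 3: $N$ members.** Let $\pi_N$ be the empirical distribution of the $N$ members. Fix $\pi$ and $P$, and let $q$ attain $V(\pi;P)$. Give the $j$-th member a head $h_j$ drawn from its distribution under $q$. The $h_j$ are i.i.d., and they define a probe for $\pi_N$.

For a $[0,C_2]$-valued class of pseudo-dimension $d^*$, the expected supremum of the empirical mean minus the true mean is at most $CC_2\sqrt{d^*/N}$ [19]. Hence, for every $(x,y)$,

$$
\mathbb E\sup_{z\in U(x)}\frac1N\sum_j\ell(h_j(z),y)\le\sup_{z\in U(x)}\ell_q(z,y)+CC_2\sqrt{d^*/N}.
$$

Averaging over $(x,y)$, $P$ and $\pi$ gives

$$
\mathbb E\,V(\pi_N;P)\le\mathbb E\,V(\pi;P)+CC_2\sqrt{d^*/N}. \tag{4}
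$$

**Step 4: probing.** Fix $\pi_N$ and $P$. The expression in Definition 1 is linear in $f$. Its supremum over the functions $\ell_q$ is therefore the $\pi_N$-average of its suprema over the individual $\mathcal H_g$. So the class $\{\ell_q\}$ has complexity at most $\rho_{m+1}$ on $m+1$ points. Convexity gives $\ell(\hat f(z),y)\le\ell_{\bar q}(z,y)=\mathbb E_I\ell_{q_I}(z,y)$. By Lemma 2,

$$
\mathbb E\big[\mathcal L_{\rm adv}(\hat f;P)\mid\pi_N,P\big]\le\kappa V(\pi_N;P)+\rho_{m+1}.
$$

Combining this with (3) and (4) proves the theorem. ∎

### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* An average of linear heads is linear, which gives the first claim. Take $\kappa=1$. The vector contraction inequality [20] states that, for $L$-Lipschitz functions $\psi_i$ on Euclidean space and any set of tuples $v=(v_i)$ of vectors,

$$
\mathbb E\sup_v\sum_i\sigma_i\psi_i(v_i)\le\sqrt2L\,\mathbb E\sup_v\sum_{i,j}\sigma_{ij}v_{ij}.
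$$

With independent sign vectors $\boldsymbol\sigma_i\in\{\pm1\}^c$, it gives

$$
\rho_M\le\sup_{g,z}\frac{2\sqrt2C_1B}M\,\mathbb E\Big\|\sum_i\boldsymbol\sigma_i\,g(z_i)^\top\Big\|_F\le2\sqrt2\,C_1B\sqrt{c/M}.
$$

The quantity $\varphi(g,S)$ is a $(C_1B/\sqrt n)$-Lipschitz function of the $nk$ feature values on $S$. The same inequality therefore gives

$$
\tau_M\le\frac{2\sqrt2}{M}\cdot\frac{C_1B}{\sqrt n}\cdot\mathfrak r\sqrt{nM}=\frac{2\sqrt2\,C_1B\,\mathfrak r}{\sqrt M}.
$$

Insert these bounds in Theorem 1. ∎

*Proof of Corollary 2.* Consider a $[0,1]$-valued class with at most $\Gamma$ value vectors on any $M$ points. For $\kappa=1$, Hoeffding's lemma and the exponential moment bound for a maximum give $\mathfrak R_M\le\sqrt{8\log\Gamma/M}$. For $\kappa=2$, the convex function $(e^{0.4v}+e^{-0.8v})/2$ is at most $1$ at $v=0$ and $v=1$, hence on $[0,1]$. The exponential moment bound then gives $\mathfrak R_M\le5\log\Gamma/M$.

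Affine thresholds on $\mathbb R^k$ have VC dimension $k+1$. Thus $\rho_M=O(\sqrt{k/M})$ for $\kappa=1$ [19], and Sauer's lemma gives $\rho_M\le5(k+1)\log(M+1)/M$ for $\kappa=2$. Both bounds follow from Theorem 1.

The labelings that affine thresholds induce on $g(z_1),\dots,g(z_n)$ are determined by the signs of the minors of the matrix with columns $(g(z_i),1)$ [21]. Over $T+1$ samples, there are at most $M'=(T+1)(n+1)^{k+1}$ minors. For linear $g$, each is a polynomial of degree at most $k$ in $kd$ variables. Such polynomials take at most $(O(kM'))^{kd}$ sign vectors [22], which bounds $\Gamma$.

Finally, on any finite set, each predictor agrees with an affine threshold on $\mathbb R^d$ whose boundary avoids that set. Since $d+1$ hyperplanes cut $\mathbb R^d$ into fewer than $2^{d+1}$ regions, $d^*\le d$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

**Step 1: representations and perturbed points.** Write a point of $\mathbb R^d$ as $(e,p,r)$. Here $e\in\mathbb R^2$, $p$ is a polynomial of degree at most $s$, and $r$ is a polynomial of degree at most $d-s-4$, which is at least $2s$. For $a\in\mathbb N$, define the linear map

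$$
g_a(e,p,r)=(e,\,p(a),\,r(a))\in\mathbb R^4 .
$$

Fix positive integers $K$ and $J$, and let $\Omega$ be as in Lemma 4. For $\omega\in\Omega$, set

$$
p_\omega(t)=\omega(K)\prod_{a<K:\ \omega(a)\ne\omega(a+1)}\big(t-a-\tfrac12\big).
$$

Then $\deg p_\omega\le s$, $p_{-\omega}=-p_\omega$, and $\operatorname{sign}p_\omega(a)=\omega(a)$ for $a\in[K]$. Choose $\eta\in(0,\frac12)$ with $2\eta\max|p_\omega(a)|<\min|p_\omega(a)|$, where both extrema range over $\Omega\times[K]$.

For a word $v=(\omega_1,\dots,\omega_j)$ over $\Omega$ with $0\le j\le J$, put

$$
\theta_v=\sum_{i\le j}\eta^i\,p_{\omega_i},\qquad z(v,\omega)=\nu\cdot(0,\ p_\omega,\ -p_\omega\theta_v).
$$

The scale $\nu>0$ is chosen so that these finitely many points lie in $\gamma\mathbb B$. Note that $z(v,-\omega)=-z(v,\omega)$.

For $u=(\omega_1,\dots,\omega_J)\in\Omega^J$, write $u_{<j}$ for its first $j-1$ letters. For nonempty $A\subseteq[K]$, define

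$$
Z(u,A)=\big\{z(u_{<j},\omega):\ j\in[J],\ \omega\in\Omega,\ \omega=\omega_j\text{ on }A\big\}.
$$

For every $a\in A$, the functional

$$
\psi_{u,a}(e,p,r)=\theta_u(a)\,p(a)+r(a)
$$

is linear in $g_a$ and positive on $Z(u,A)$. Indeed, its value at $z(u_{<j},\omega)$ is $\nu\,p_\omega(a)\sum_{i\ge j}\eta^ip_{\omega_i}(a)$. By the choice of $\eta$, the sum has the sign of its first term, which is $\omega_j(a)=\omega(a)$.

**Step 2: the norm and the tasks.** Enumerate all quadruples $(K,J,u,A)$ by $\iota=1,2,\dots$, and let $Z_\iota$ be the corresponding set $Z(u,A)$. Put $e_\iota=(\cos\frac1\iota,\sin\frac1\iota)$ and $x_\iota=(e_\iota,0,0)$. Define

$$
\Delta=\overline{\operatorname{conv}}\Big((1-\gamma)\mathbb B\ \cup\ \bigcup_\iota\pm(Z_\iota-x_\iota)\Big).
$$

This is a symmetric convex body between $(1-\gamma)\mathbb B$ and $(1+\gamma)\mathbb B$. Let $P_\iota$ be uniform on $(x_\iota,+1)$ and $(-x_\iota,-1)$. By construction,

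$$
Z_\iota\subseteq U(x_\iota),\qquad -Z_\iota\subseteq U(-x_\iota). \tag{5}
$$

We claim that, for every $a\in A$, the map $g_a$ admits a linear head with robust error $0$ on $P_\iota$. Consider $f=L\langle e_\iota,e\rangle+\psi_{u,a}$. The set $U(x_\iota)$ is the closed convex hull of the following points.

- The finitely many points of $Z_\iota$. Here $e=0$ and $f=\psi_{u,a}>0$.
- The points of $x_\iota+(Z_{\iota'}-x_{\iota'})$ with $\iota'\ne\iota$. Here $\langle e_\iota,e\rangle\ge1-\cos\frac1{\iota(\iota+1)}>0$.
- The points of $x_\iota-(Z_{\iota'}-x_{\iota'})$ for any $\iota'$. Here $\langle e_\iota,e\rangle\ge1$.
- The points of $x_\iota+(1-\gamma)\mathbb B$. Here $\langle e_\iota,e\rangle\ge\gamma$.

The functional $\psi_{u,a}$ is bounded on $U(x_\iota)$. So, for large $L$, $f$ is bounded below by a positive constant on all these points, and hence on $U(x_\iota)$. Being linear, $f$ is negative on $U(-x_\iota)=-U(x_\iota)$. This proves the claim.

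**Step 3: the environment.** Given $T$ and $\delta$, set

$$
\beta=\frac\delta{6s},\qquad K=\lceil\beta^{-T-1}\rceil,\qquad J=\lceil|\Omega|\log(6/\delta)\rceil .
$$

For $a\in[K]$, the environment $Q_a$ draws a task $(u,A)$ as follows. The word $u$ is uniform in $\Omega^J$. Independently, $A$ contains $a$ and contains each other element of $[K]$ independently with probability $\beta$. By Step 2, every $Q_a$ satisfies part 1.

Draw $a$ uniformly, and let $(u_t,A_t)_{t\le T}$ be the source tasks. Their likelihood is the same for all $a\in D=\bigcap_tA_t$, and it is zero otherwise. Given the source tasks and the algorithm's randomness, $a$ is therefore uniform on $D$. Since $|D|-1$ is binomial with parameters $K-1$ and $\beta^T$,

$$
\mathbb E\,\frac1{|D|}=\frac{1-(1-\beta^T)^K}{K\beta^T}\le\beta. \tag{6}
$$

**Step 4: a confused cluster.** For each word $v$ of length less than $J$, let $\Phi_v$ be a continuous map as in Lemma 4, determined by $\hat g$ and $v$. We specify it in Step 5. Lemma 4 gives $\mu_v$ and $E_v$. Fix a sequence $\omega^v$ in the support of $\mu_v$.

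Let $(u,A)$ be the new task, with clean points $\pm x$. The letters of $u$ are uniform and independent of everything else. Except with probability $(1-1/|\Omega|)^J\le\delta/6$, there is an index $j$ with $\omega_j=\omega^{u_{<j}}$. Take the first such $j$, and put $v=u_{<j}$.

The set $E_v$ is determined by $\hat g$ and $u$. By (6), it contains $a$ with probability at most $s\beta$. It contains another element of $A$ with probability at most $s\beta$. So with probability at least $1-\delta/2$, the index $j$ exists and $E_v\cap A=\emptyset$.

On this event, every $\omega$ in the support of $\mu_v$ agrees with $\omega_j$ on $A$. By (5), we obtain a randomized attack that

$$
\text{moves }x\text{ to }z(v,\omega)\text{ with }\omega\sim\mu_v,\qquad\text{moves }-x\text{ to }z(v,\omega)\text{ with }\omega\sim\mu_v^-, \tag{7}
$$

and satisfies $\Phi_v(\mu_v)=\Phi_v(\mu_v^-)$.

**Step 5: conclusion.** For part 2, take $\Phi_v(\mu)=\mathbb E_{\omega\sim\mu}\,\hat g(z(v,\omega))$. By (7), the convex hulls of $\hat g(U(x))$ and $\hat g(U(-x))$ intersect. No affine threshold is then correct on both sets, so its robust error is at least $1/2$.

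For part 3, recall that a point has *depth* at least $t$ for a distribution if every closed halfspace containing the point has mass at least $t$. Such points form a convex set. By the centerpoint theorem, every distribution on $\mathbb R^k$ has a point of depth at least $1/(k+1)$.

For each member $\hat g_i$, there is a continuous map $c_i$ such that $c_i(\mu)$ has depth at least $1/(k+2)$ for the law of $\hat g_i(z(v,\omega))$, $\omega\sim\mu$. To construct it, cover the simplex of distributions on $\Omega$ by finitely many open total variation balls of radius $\frac1{k+1}-\frac1{k+2}$. Choose a centerpoint for the center of each ball, and combine these points by a partition of unity.

Apply Step 4 with $\Phi_v=(c_i)_i$, which has at most $s$ coordinates. Under the attack (7), the two classes share a point of depth at least $1/(k+2)$ in the feature space of every member. On the finitely many attacked points, any head agrees with an affine threshold whose boundary avoids them. One of its two closed sides contains the shared point, so the head misclassifies mass at least $1/(k+2)$ of one class. Thus every head on every member has error at least $1/(2k+4)$ under the same attack. Since $\ell$ is affine in the prediction, $\mathcal L_{\rm adv}(f_q;P)\ge1/(2k+4)$ for every probe $q$.

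Parts 2 and 3 hold together with probability at least $1-\delta$ when $a$ is uniform. Hence they do so for some fixed $a$, and we take $Q=Q_a$. ∎

*Proof of Corollary 3.* Take $\mathcal G=\{g_a:a\in\mathbb N\}$. Then $k=4$, $\mathrm{OPT}=0$ and $d^*\le d$. Each of the at most $(T+1)(n+1)^5$ minors in Appendix A.2 is a polynomial of degree at most $d$ in the single variable $a$. Counting roots gives $\Gamma\le2d(T+1)(n+1)^5+1$. Apply Corollary 2. ∎

### A.4 Proof of Theorem 3

Let $\mathcal W$ be an $(\varepsilon/C_1)$-net of the ball $\{\|W\|_F\le B\}$, contained in that ball, with $\log|\mathcal W|\le b$. Choose $g^*\in\mathcal G$, and a head $W_P\in\mathcal W$ for each task $P$, such that

$$
\mathbb E_{P\sim Q}\,\mathcal L_{\rm adv}(W_Pg^*;P)\le\mathrm{OPT}+2\varepsilon .
$$

**Step 1: candidates.** For $t\le T_0$, let $(x_t,y_t)$ be the first example of $S_t$. For each sequence $\mathbf W=(W_t)\in\mathcal W^{T_0}$ and each $I\subseteq[T_0]$, let $g_I^{\mathbf W}$ minimize

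$$
\sum_{t\in I}\ \sup_{z\in U(x_t)}\ell(W_t\,g(z),y_t)
$$

over $\mathcal G$. The candidates are the averages $\bar g^{\mathbf W}=\mathbb E_I\,g_I^{\mathbf W}\in\operatorname{conv}\mathcal G$. There are at most $e^{T_0b}$ of them.

Consider the sequence $\mathbf W^*=(W_{P_t})$, where $P_t$ is the task behind $S_t$. The triples $(x_t,y_t,W_{P_t})$ are i.i.d. Apply Lemma 2 to them, with $\kappa=1$ and $\lambda(g,(z,y,W))=\ell(Wg(z),y)$. By vector contraction, the complexity term is at most $2\sqrt2C_1B\mathfrak r/\sqrt{T_0+1}\le\varepsilon$. Since $\lambda$ is convex in $g$,

$$
\mathbb E\,\mathcal L_{\rm adv}(W_P\,\bar g^{\mathbf W^*};P)\le\mathrm{OPT}+3\varepsilon. \tag{8}
$$

**Step 2: selection and probing.** We use the following consequence of Hoeffding's lemma three times. For at most $e^{t}$ functions with values in $[0,C_2]$ and $M$ i.i.d. examples, the expected maximum of the true mean minus the empirical mean is at most $C_2\sqrt{t/(2M)}$.

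Put $\Lambda(g,S)=\min_{W\in\mathcal W}\mathcal L_{\rm adv}(Wg;S)$. Let $\hat g$ be the candidate that minimizes $\sum_{t>T_0}\Lambda(g,S_t)$. Let $S$ be a fresh sample of size $n$ from a fresh task $P$. For every $g$, we have $\mathbb E\Lambda(g,S)\le\mathbb E\mathcal L_{\rm adv}(W_Pg;P)$. Since $T-T_0\ge C_2^2T_0b/\varepsilon^2$, inequality (8) gives

$$
\mathbb E\,\Lambda(\hat g,S)\le\mathrm{OPT}+4\varepsilon .
$$

Since $n\ge C_2^2b/\varepsilon^2$, it follows that

$$
\mathbb E\min_{W\in\mathcal W}\mathcal L_{\rm adv}(W\hat g;P)\le\mathrm{OPT}+5\varepsilon .
$$

Finally, let $\hat W\in\mathcal W$ minimize the adversarial loss on the $m\ge C_2^2b/\varepsilon^2$ downstream examples. This adds at most $\varepsilon$ in expectation, which proves the theorem. ∎
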